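# Limits of Convex Penalties for Joint Estimation of Precision Matrices in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimators of $K$ precision matrices are meant to find shared edges that are too weak to be found in any one subpopulation. We show that convex penalties cannot do this in general. We construct Gaussian models with three edges per subpopulation, each satisfying the irrepresentability condition. On these models, no convex penalty that treats all pairs of variables alike selects the correct graphs when the shared correlation is below $4r\sqrt{\log p/\max_k n_k}$, where $r$ is the fixed strength of the subpopulation-specific edges. This holds even if the penalty is chosen with knowledge of the data and the truth. For equal sample sizes and large $K$ the constant is sharp, and Laplacian shrinkage attains it. We prove related bounds for all seminorms invariant under relabeling of the variables, for thresholded estimators, and for networks inherited along a dendrogram. In contrast, a polynomial-time procedure succeeds at the order $\sqrt{\log p/\sum_k n_k}$. Convex penalization can therefore cost a factor of $K$ in sample size.

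## 1 Introduction

Sparse precision matrices describe conditional dependence among many variables, such as genes or brain regions. For a single population, the $\ell_1$-penalized likelihood is well understood. Given $n$ observations of $p$ variables, bounded degrees and an irrepresentability condition, it finds all edges whose strength exceeds a multiple of $\sqrt{\log p/n}$ (Ravikumar et al., 2011). No method improves on this order (Wang et al., 2010).

Many data sets consist of $K$ related subpopulations, with sizes $n_1,\dots,n_K$ and total size $n$. Danaher et al. (2014) couple the $K$ likelihoods through fused or group lasso penalties. Saegusa and Shojaie (2016) propose LASICH, which uses the Laplacian of a network of subpopulations. They express several earlier penalties as norms attached to such networks, suggest studying other norms, and point to the use of the total sample size as an advantage of joint estimation.

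Their model selection theorem, however, requires $\min_k n_k\gtrsim \theta_{\min}^{-2}\log p$, where $\theta_{\min}$ is the strength of the weakest edge. Separate estimation has the same requirement. If the weak edges are common to all subpopulations, one would hope that $n\gtrsim\theta_{\min}^{-2}\log p$ suffices, perhaps with a better network or a better norm.

Existing results leave this question open. For the $\ell_{1,2}$ penalty, the necessary and sufficient sample sizes of Honorio et al. (2012) for recovering the union of the graphs differ by a factor of $K$. The guarantees of Bhowal et al. (2026) for common supports again involve $\min_k n_k$. For estimation error, shared structure can be exploited at minimax rates (Zhao et al., 2024; Li and Li, 2026). Negative results on support recovery concern particular penalties (Negahban and Wainwright, 2011; Yan and Levin, 2025), and the failure found by Negahban and Wainwright can be repaired by another convex penalty (Jalali et al., 2010). Tian et al. (2026) give lower bounds on the estimation error of families of regularized multi-task estimators, in a model that allows contaminated tasks.

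In this paper, we show that no choice of network or norm gives the hoped-for improvement. Suppose two variables are linked through a third, and that the third variable is different in each subpopulation. A convex penalty must shrink these specific edges by the noise level of a single subpopulation. The shrinkage leaves an unexplained correlation between the same two variables in *every* subpopulation, and the penalty cannot tell this from a shared edge.

Two ingredients of this argument are known for one population. Bellec (2018) relates the noise suppression of convex estimators to their bias on large signals, and Meinshausen (2008) shows that graphical lasso bias can create a false edge. Lower bounds for whole classes of regularizers in other problems include Oymak et al. (2015) and Zhang et al. (2017). To our knowledge, ours is the first such bound for model selection in multiple graphical models. It applies to models in which the graphical lasso is well behaved in each subpopulation.

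Section 2 defines the estimators and the example. Section 3 gives the sharp threshold and its extensions, and Section 4 treats subpopulations related by a dendrogram. Section 5 presents an algorithm that uses the total sample size. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Model and Estimators

### 2.1 Problem Setup

We observe $K\ge2$ independent Gaussian samples with known memberships and nonrandom sizes $n_k$. Subpopulation $k$ has correlation matrix $\Psi_0^{(k)}$, inverse correlation matrix $\Theta_0^{(k)}$ and sample correlation matrix $\Psi_n^{(k)}$. Let
$$\lambda_k=\sqrt{\log p/n_k},\qquad \lambda=\min_k\lambda_k .$$
Thus $\lambda$ is the noise level of the *largest* subpopulation. The design is *balanced* if every $n_k$ equals $m=n/K$.

For $\Theta=(\Theta^{(1)},\dots,\Theta^{(K)})$ and a pair $e=\{i,j\}$ of distinct variables, put
$$x_e=-(\theta_{ij}^{(1)},\dots,\theta_{ij}^{(K)})^T\in\mathbb R^K,\qquad x(\Theta)=(x_e)_e .$$
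The entries of $x_e$ have the signs of the partial correlations. An estimate makes an *error* at $e$ if the sign vector of $x_e$, in $\{-1,0,1\}^K$, differs from the true one. It *selects the model* if it makes no error.

For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|\cdot\|_{\infty/\infty}$ the largest absolute row sum. For vectors, $\|\cdot\|$ is the Euclidean norm.

### 2.2 Convex Joint Estimators

Given weights $w_k>0$ and a finite convex function $\Phi$, we consider
$$\hat\Theta=\arg\min_{\Theta\succ0}\ \sum_{k=1}^K w_k\left\{\operatorname{tr}(\Psi_n^{(k)}\Theta^{(k)})-\log\det\Theta^{(k)}\right\}+2\Phi(x(\Theta)).\tag{1}$$
Tuning parameters are part of $\Phi$, and the diagonal is not penalized. The minimizer is unique when it exists; nonexistence counts as failure.

We call $\Phi$ *exchangeable* if it is unchanged when any two vectors $x_e$ and $x_f$ are swapped. Every penalty $\sum_e\phi(x_e)$ with $\phi$ convex is exchangeable. No symmetry among subpopulations is assumed.

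LASICH corresponds to $w_k=n_k/n$ and $\phi(y)=\rho_n\|y\|_1+\rho_n\rho_2(y^TLy)^{1/2}$, where $L$ is the Laplacian of the subpopulation network. Other exchangeable examples are fused, group, tree-structured and squared Laplacian penalties, and penalties that split $y$ into common and specific parts.

We also consider *invariant seminorms*. These are seminorms $\Phi$ that are unchanged when the $p$ variables are relabeled in the same way in all subpopulations. They need not be exchangeable. Examples are the node-based penalties of Mohan et al. (2014), applied to off-diagonal entries.

### 2.3 The Relay Model

Fix $r\in(0,1/2)$ and let $b\in(0,1/2]$. In the model $\mathcal R(N_1,N_2)$, all variables are standard normal. They form the following independent parts.

* There are $N_1$ *relay blocks*. Each has two terminals $i,j$ and $K$ relays $a_1,\dots,a_K$. In subpopulation $k$, the variables $i,a_k,j$ form a Markov chain with correlation $r$ on both links. The other relays are independent of everything.
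* There are $N_2$ *shared blocks*. Each is a pair of variables with correlation $b$ in every subpopulation.
* The remaining variables are independent and are called *free*.

The terminals have correlation $r^2$ but are never joined by an edge. In $\mathcal R(1,1)$, each subpopulation has three edges.

By Lemma 2, all eigenvalues lie in $[1/3,3]$. If $r<\sqrt2-1$, the irrepresentability condition of Saegusa and Shojaie (2016, Condition 5) holds with $\alpha=1-2r-r^2$.

## 3 Theoretical Properties

Limits are taken as $p\to\infty$, with $r$ and $\epsilon\in(0,1)$ fixed. The number of blocks of each type is at most $N\ge1$.

**Condition 1** (Sample size and dimension). *We have $\log p=o(\min_k n_k)$ and $KN\le p^\kappa$, where $\kappa>0$ is a sufficiently small constant depending only on $r$ and $\epsilon$.*

The number of subpopulations may thus be fixed or grow as a power of $p$.

### 3.1 A Sharp Threshold for Model Selection

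**Theorem 1.** *Suppose Condition 1 holds and the data follow $\mathcal R(N,N)$.*

*(i) Let $b\le(1-\epsilon)\,4r\lambda$. With probability tending to one, the estimator (1) makes at least $N/2$ errors, simultaneously for all weights and all exchangeable convex penalties.*

*(ii) Let the design be balanced, $K\ge9/(r\epsilon)^2$ and $b\ge(1+\epsilon)\,4r\lambda$. Then LASICH with the complete subpopulation network and suitable nonrandom tuning parameters selects the model with probability tending to one.*

*(iii) Let the design be balanced and $b\ge(1+\epsilon)\,2\lambda$. Then $K$ separate graphical lassos, suitably tuned, select the model with probability tending to one.*

Because part (i) is simultaneous, it covers cross-validation, networks estimated by clustering, and penalties chosen by an oracle. The number of errors is at least half the number of shared edges.

The proof uses one inequality for subgradients, given in Lemma 1, twice. Comparing a relay edge with a large spurious correlation shows that the relay edge is shrunk by about $2\lambda_k$. This leaves a residual of about $4r\lambda_k$ at the terminal pair. Comparing the terminal pair with a shared edge then shows that the penalty cannot discard the former and keep the latter.

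In a balanced design, the best exchangeable convex penalty therefore needs about $16r^2b^{-2}\log p$ observations *per subpopulation*. Separate estimation succeeds with about $4b^{-2}\log p$. The gain is at most $(2r)^{-2}$, however large $K$ is. For $r=0.4$, where irrepresentability holds, this is less than $1.6$. In particular, for balanced designs, the dependence on $K$ and $\theta_{\min}$ in the requirement $n\gtrsim K\theta_{\min}^{-2}\log p$ of Saegusa and Shojaie (2016, Theorem 2) cannot be improved within their framework.

### 3.2 General Seminorm Penalties

A penalty that is not exchangeable can use the fact that two pairs share a variable, and so might recognize a relay block. For seminorms, this does not change the order of the threshold.

**Theorem 2.** *Suppose Condition 1 holds and $b\le(1-\epsilon)\,2r\lambda$. For any nonrandom sequence of weights and invariant seminorms,*
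$$\min_{P\in\{\mathcal R(1,0),\,\mathcal R(0,1)\}}P(\hat\Theta\text{ selects the model})\to0 .$$

The seminorm may depend on $r$, $b$, $p$ and the sample sizes. In $\mathcal R(0,1)$ all subpopulations are identical and have a single edge. So a seminorm that handles one relay block cannot pool the data effectively even when the population is homogeneous.

### 3.3 Additional Results

Selection errors of convex estimators can often be removed by thresholding. Our next result shows that this fails here for any estimator that is reasonably accurate in spectral norm.

**Theorem 3.** *Suppose Condition 1 holds and the data follow $\mathcal R(1,1)$, with shared edge $s$ and terminal pair $t$. Let the design be balanced, with equal weights, $m\le p$, $K\lambda\to0$ and $b\le(1-\epsilon)\,2r\lambda$. There is $c_0=c_0(r,\epsilon)>0$ for which the following holds with probability tending to one. For every exchangeable convex penalty whose estimate satisfies*
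$$\sum_{k=1}^K\|\hat\Theta^{(k)}-\Theta_0^{(k)}\|_2^2\le c_0\lambda,\tag{2}$$
*there is a $k$ with $x_s^{(k)}\le|x_t^{(k)}|$, where $x=x(\hat\Theta)$.*

Hence no entrywise thresholds select the model, even if they are chosen by an oracle for each subpopulation. The estimation error at $s$ or $t$ is also at least $b/2$ in some subpopulation, although both entries are common to all subpopulations.

Requirement (2) is mild. For fixed $K$, it asks for a spectral error of order $(\log p/m)^{1/4}$. The rate in Theorem 1 of Saegusa and Shojaie (2016) is $(\log p/m)^{1/2}$.

## 4 Subpopulations Related by a Dendrogram

In the relay model, the terminals have degree $K$ in the union of the graphs. We now show that almost the same loss occurs when the union has bounded degree and each edge is carried by exactly one clade of a known dendrogram.

Let the subpopulations be the $K=D^\ell$ leaves of a complete $D$-ary tree of depth $\ell$. Attach two standard normal variables $v',v''$ to each node $v$. If $v_0,\dots,v_\ell$ is the path from the root to leaf $k$, then in subpopulation $k$ the variables
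$$v_0',\ v_1',\ \dots,\ v_\ell',\ v_\ell'',\ \dots,\ v_1'',\ v_0''$$
form a Gaussian Markov chain. The middle link has correlation $B\lambda$ and the others have correlation $r$. All other tree variables are independent. Add one shared block and free variables. The union of the graphs has degree at most $D+1$.

**Theorem 4.** *Fix $D\ge2$, $\ell\ge1$ and $B\ge3$. Let the design be balanced with $\log p=o(m)$, and suppose*
$$b\le K^{-\gamma}\lambda,\qquad \gamma=\frac{2\log(1/r)}{\log D}.$$
*There is $c_1=c_1(r,\ell,B)>0$ such that, with probability tending to one, no weights and exchangeable convex penalty give an estimate that both selects the model and satisfies $\max_k\|\hat\Theta^{(k)}-\Theta_0^{(k)}\|_\infty\le c_1$.*

The exponent $\gamma$ does not depend on $\ell$, and it is arbitrarily small for large $D$. A convex estimator of this kind that is consistent in both senses thus has effective sample size of order at most $mK^{2\gamma}$ for the shared edge, out of $mK$ observations.

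## 5 An Algorithm That Uses the Total Sample Size

We now show that the preceding models are not intrinsically hard. We work in a class that contains all of them.

**Condition 2** (Shared and specific edges). *Each $\Theta_0^{(k)}$ has at most $d$ nonzero off-diagonal entries per row, and $\|\Theta_0^{(k)}\|_{\infty/\infty}\le M$. For some $\beta\in(0,1]$ and $b>0$, every nonzero vector $x_e(\Theta_0)$ is of one of two types.*

* *Shared: its entries have the same sign, have absolute value at least $b$, and differ by at most $\beta/4$.*
* *Specific: its signs in $\{-1,0,1\}$ are not all equal, and its nonzero entries have absolute value at least $\beta$.*

The algorithm first finds the specific edges. It then conditions on them instead of shrinking them. Step 1 is a variant of CLIME (Cai et al., 2011), and Step 3 adapts the neighborhood test of Misra et al. (2020).

* *Step 1.* For each $k$, let $\tilde\Theta^{(k)}$ minimize $\|A\Psi_n^{(k)}-I\|_\infty$ over $\|A\|_{\infty/\infty}\le M$. Declare a pair $i<j$ specific if the range of $\tilde\theta_{ij}^{(k)}$ over $k$ exceeds $5\beta/8$. Obtain its signs by thresholding at $\beta/2$.
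* *Step 2.* For each variable $i$, let $P_k$ be its specific neighbors in subpopulation $k$. Let $U$ be the set of $j\ne i$ for which $\{i,j\}$ is not specific. For $j\in T\subseteq U$ with $|T|\le2d$, compute
$$Z(j,T)=\sum_{k=1}^K\frac{n_k}{n}R^{(k)}(j,T),$$
where $R^{(k)}(j,T)$ is the sample partial correlation of $i$ and $j$ given $(T\cup P_k)\setminus\{j\}$ in subpopulation $k$.
* *Step 3.* Call $A\subseteq U$ *admissible* if $|A|\le d$ and $|Z(j,T)|\le\tau_n$ for all such $T\supseteq A$ and all $j\in T\setminus A$. Take a smallest admissible set $A$ as the shared neighbors of $i$. For $j\in A$, give $x_{ij}$ the sign of $Z(j,A)$.

**Theorem 5.** *Suppose Condition 2 holds and $K\le p$. There are constants $C_1,C_2$, depending only on $d$ and $M$, such that if*
$$\min_k n_k\ge C_1\beta^{-2}\log p\qquad\text{and}\qquad n\ge C_1b^{-2}\log p,$$
*then the algorithm with $\tau_n=C_2\sqrt{\log p/n}$ selects the model with probability $1-O(1/p)$.*

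For fixed $d$, the algorithm requires $K$ linear programs and $O(Kp^{2d+1})$ partial correlations. The order of the condition on $n$ is necessary even for identical subpopulations (Wang et al., 2010).

The relay model satisfies Condition 2 with $d=2$, $M=3$ and $\beta=r$. The model of Section 4 satisfies it with $\beta=B\lambda$, and the first sample size condition holds when $B^2\ge C_1$. In balanced designs, both models can therefore be selected when $b$ is a constant multiple of $\lambda/\sqrt K$.

## 6 Discussion

In the presence of specific edges, convex joint penalties can need shared edges of order $\sqrt{\log p/\max_kn_k}$, while $\sqrt{\log p/n}$ is attainable. On the balanced relay model with many subpopulations, Laplacian shrinkage is already the best exchangeable convex penalty, including the constant.

These are worst-case statements about selection and entrywise error. They are compatible with gains in Frobenius norm, and with gains on networks where the biases of different subpopulations do not fall on the same pair.

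The results do not cover nonconvex penalties such as that of Guo et al. (2011), adaptive weights that differ between pairs, penalized diagonals, or other loss functions. Theorem 2, unlike Theorem 1(i), requires nonrandom tuning. It would be useful to know whether a reweighted form of Laplacian shrinkage attains the guarantee of Theorem 5 at a lower computational cost.

## 7 Appendix: Proofs and Technical Details

Write $x=x(\hat\Theta)$ and $\Xi^{(k)}=(\hat\Theta^{(k)})^{-1}=(\xi_{ij}^{(k)})$. Define the residuals and a weighted inner product by
$$u_e^{(k)}=\psi_{n,e}^{(k)}-\xi_e^{(k)},\qquad \langle u,y\rangle=\sum_e\sum_kw_ku_e^{(k)}y_e^{(k)}.$$
The optimality conditions for (1), which are necessary and sufficient, are
$$\xi_{ii}^{(k)}=1\ \text{ for all }i,k,\qquad \Phi(y)\ge\Phi(x)+\langle u,y-x\rangle\ \text{ for all }y.\tag{3}$$
Let $h(z)=z/(1-z^2)$. This is an increasing bijection from $(-1,1)$ to $\mathbb R$, and $h^{-1}$ is 1-Lipschitz. Throughout, $p$ is sufficiently large.

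### 7.1 Preliminary Lemmas

**Lemma 1.** *(i) If $\Phi(y)=\Phi(x)$, then $\langle u,x-y\rangle\ge0$. In particular, for exchangeable $\Phi$ and any pairs $e,f$,*
$$\sum_kw_k\,(u_e^{(k)}-u_f^{(k)})(x_e^{(k)}-x_f^{(k)})\ge0.\tag{4}$$
*(ii) If $\Phi$ is a seminorm, then $\langle u,y\rangle\le\Phi(y)$ for all $y$, with equality at $y=x$.*

*Proof.* Part (i) follows from (3). For (4), let $y$ be $x$ with $x_e$ and $x_f$ swapped. For (ii), taking $y=0$ and $y=2x$ in (3) gives $\langle u,x\rangle=\Phi(x)$. Substituting this into (3) gives the inequality. ∎

We will use the Schur complement identity
$$\xi_{ij}-\frac{\xi_{ia}\xi_{aj}}{\xi_{aa}}=\left[(\Theta_{-a,-a})^{-1}\right]_{ij},\qquad \Xi=\Theta^{-1},\quad i,j\ne a,\tag{5}$$
where $\Theta_{-a,-a}$ omits row and column $a$. This identity does not require symmetry.

**Lemma 2.** *Let $\Xi=\Theta^{-1}$ be a positive definite correlation matrix.*

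*(i) On any component of the graph of $\Theta$ that is a path, $\xi_{ij}$ is the product of the link correlations between $i$ and $j$, and $-\theta_e=h(\xi_e)$ on each link $e$. Conversely, any nonzero link correlations in $(-1,1)$ define such a component.*

*(ii) Suppose all components are paths or single variables, with link correlations in $(0,1/2]$. Then $\|\Theta\|_{\infty/\infty}\le3$ and $\|\Xi\|_{\infty/\infty}\le3$. Let $S$ be the support of $\Theta$, including the diagonal, and let $\Gamma=\Xi\otimes\Xi$. If the correlations on all paths with two or more links are at most $r$, then*
$$\max_{e\notin S}\|\Gamma_{eS}\Gamma_{SS}^{-1}\|_1\le2r+r^2 .$$

*Proof.* (i) The component is a Gaussian Markov chain $X_{l}=z_lX_{l-1}+(1-z_l^2)^{1/2}\varepsilon_l$, where the $z_l$ are the link correlations. The claims follow from this representation and its density.

(ii) The same representation bounds both row sums by $(1+z)/(1-z)$, where $z\le1/2$ is the largest link correlation.

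For the last claim, perturb $\Theta$ in an arbitrary direction $\Delta$ supported on $S$. The derivative of $\operatorname{vec}\Xi$ is $-\Gamma\operatorname{vec}\Delta$. Entries of $\Xi$ between different components stay zero, so $\Gamma_{eS}=0$ for those pairs.

If $e$ joins the ends of a subpath $v_0,\dots,v_q$ with $q\ge2$, then (5) shows that the identity
$$\xi_e=\prod_{l=1}^q\xi_{v_{l-1}v_l}\Big/\prod_{l=1}^{q-1}\xi_{v_lv_l}$$
persists under the perturbation. Differentiating gives $\Gamma_{eS}=g^T\Gamma_{SS}$, where $g$ is the gradient of the right side. Finally, $\|g\|_1\le qr^{q-1}+(q-1)r^q$. This is largest at $q=2$ because $r\le1/2$. ∎

The next lemma collects standard facts about sample correlations.

**Lemma 3.** *Let $R$ be the sample correlation of $\nu+1\ge4$ bivariate normal observations with correlation $\varrho$. There are absolute constants $c,C>0$ for which the following hold.*

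*(i) $P(|R-\varrho|>z)\le Ce^{-c\nu z^2}$ for all $z>0$.*

*(ii) If $\varrho=0$, then $\mathbb E R=0$. Otherwise, $\mathbb E R/\varrho\ge2/\pi$.*

*(iii) If $\varrho=0$ and $0<z<1$, then $\mathbb E\exp(z\nu R^2/2)\le(1-z)^{-1/2}$.*

*(iv) If $\varrho=0$, $a>0$ is fixed and $\log p=o(\nu)$, then $P\{R\ge a\sqrt{\log p/(\nu+1)}\}\ge p^{-a^2/2-o(1)}$.*

*Proof.* We can write $R=f(Y)^Tf(Y')$, where $f(y)=y/\|y\|$ and $Y,Y'$ are standard normal in $\mathbb R^\nu$ with coordinatewise correlation $\varrho$. Part (i) follows from Bernstein's inequality for $\|Y\|^2$, $\|Y'\|^2$ and $Y^TY'$, together with $|R-\varrho|\le2$.

Expanding the odd function $f$ in Hermite polynomials gives $\mathbb ER=\sum_{j\text{ odd}}a_j\varrho^j$ with $a_j\ge0$ and $a_1=(\mathbb E\|Y\|)^2/\nu$. Since $\|Y\|\ge\|Y\|_1/\sqrt\nu$, we have $a_1\ge2/\pi$. This proves (ii).

When $\varrho=0$, $R$ is distributed as one coordinate of a uniform unit vector. Hence
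$$\mathbb ER^{2j}=\frac{(2j-1)!!}{\nu(\nu+2)\cdots(\nu+2j-2)}\le\frac{(2j-1)!!}{\nu^j},$$
which gives (iii). The density of $R$ is $c_\nu(1-z^2)^{(\nu-3)/2}$ with $c_\nu\asymp\sqrt\nu$. Integrating it over an interval of length $\nu^{-1/2}$ that starts at the threshold gives (iv). ∎

**Lemma 4.** *Fix $\eta\in(0,1)$ and a positive integer $J$. In the relay model, split the free variables into $N$ groups of size at least $p/(3N)$. If Condition 1 holds with $\kappa$ small enough in terms of $\eta$ and $J$, the following events have probability tending to one.*

* *(E1) For all $k$, $\|\Psi_n^{(k)}-\Psi_0^{(k)}\|_\infty\le C\lambda_k$, and $|\psi_{n,e}^{(k)}-\psi_{0,e}^{(k)}|\le\eta\lambda_k$ for every pair $e$ inside a block.*
* *(E2) For all $k$, every group contains a pair $f$ with $\psi_{n,f}^{(k)}\ge(2-\eta)\lambda_k$.*
* *(E3) In a balanced design, $\sum_{k\in T}(\psi_{n,e}^{(k)})^2\le(2+\eta)^2\lambda^2$ whenever $|T|\le J$ and the two variables of $e$ are independent in all subpopulations.*
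* *(E4) For a given terminal pair $\{i,j\}$ and every $k$, some free variable $v$ satisfies $\min(\psi_{n,iv}^{(k)},\psi_{n,jv}^{(k)})\ge(1-\eta)\lambda_k$.*
* *(E5) For a given free variable $v_0$ and every $k$, at least $\sqrt p$ other free variables $v$ satisfy $\psi_{n,v_0v}^{(k)}\ge(1-\eta)\lambda_k$.*

*Proof.* For (E1), use Lemma 3(i) and union bounds. The first bound involves at most $Kp^2$ entries, and we take $C$ large. The second involves $O(K^3N)$ entries, each failing with probability $O(p^{-c\eta^2/2})$.

The centered and normalized data columns of the free variables are independent uniform unit vectors in dimension $\nu=n_k-1$. By rotation invariance, their inner products are pairwise independent. By Lemma 3(iv), the expected number of suitable pairs in one group is at least $N^{-2}p^{\eta-o(1)}$. Chebyshev's inequality shows that (E2) fails with probability at most $KN^3p^{-\eta+o(1)}$.

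For (E3), apply Lemma 3(iii) with $z=2/(2+\eta)$ and use independence across subpopulations. Each choice of $e$ and $T$ fails with probability at most $p^{-2-\eta+o(1)}$. There are at most $p^2(K+1)^J$ choices.

For (E4), condition on the normalized columns $y_i,y_j$. By (E1), we may assume their inner product is positive. Let $z_+$ and $z_-$ be the coordinates of a free column along the orthogonal directions $y_i+y_j$ and $y_i-y_j$. When $z_+\ge0$, both sample correlations are at least $z_+/\sqrt2-|z_-|$.

Given $z_+$, we have $|z_-|\le2/\sqrt{\nu-1}=o(\lambda_k)$ with probability at least $3/4$. By Lemma 3(iv) with $a=\sqrt2(1-\eta/2)$, each free variable is therefore suitable with probability at least $p^{-(1-\eta/2)^2-o(1)}$. There are at least $p/2$ independent trials, so a union bound over $k$ gives (E4).

The count in (E5) is binomial with mean at least $p^{1/2+\eta/2-o(1)}$. By Chebyshev's inequality, (E5) fails with probability $O(Kp^{-1/2})$. ∎

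### 7.2 The Sharp Threshold

*Proof of Theorem 1(i).* Work on (E1) and (E2) with $\eta=r\epsilon/2$. These events do not involve the penalty or the weights.

Suppose some estimate makes fewer than $N/2$ errors. The errors touch fewer than $N$ variables. Hence there are a relay block, a shared block $s$ and a group of free variables that no error touches. The estimated graphs agree with the true graphs at all of these variables.

Fix $k$. Let $e$ be either of $\{i,a_k\}$ and $\{a_k,j\}$ in the untouched relay block. Let $f$ be the pair given by (E2) in the untouched group. Then $x_f=0$ and $\xi_f^{(k)}=0$, while $x_e$ is positive in coordinate $k$ and zero elsewhere. Inequality (4) gives
$$u_e^{(k)}\ge u_f^{(k)}\ge(2-\eta)\lambda_k.\tag{6}$$
By (E1) and Lemma 2(i), $0<\xi_e^{(k)}\le r-(2-2\eta)\lambda_k$. For the terminal pair $t=\{i,j\}$, the product formula now yields
$$u_t^{(k)}\ge r^2-\eta\lambda_k-\{r-(2-2\eta)\lambda_k\}^2\ge(4r-3\eta-4\lambda_k)\lambda_k.\tag{7}$$
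On the other hand, $\xi_s^{(k)}>0$ and $\lambda\le\lambda_k$, so
$$u_s^{(k)}<b+\eta\lambda_k\le(4r-7\eta)\lambda_k .$$
Thus $u_s^{(k)}<u_t^{(k)}$ for every $k$. But $x_s^{(k)}>0=x_t^{(k)}$ for every $k$. This contradicts (4) for the pairs $s$ and $t$. ∎

The same proof applies if (1) uses sample covariance matrices, as in Danaher et al. (2014). Include the diagonal entries in (E1). The bound in (E2) changes by a factor $1+o(1)$. The fitted terminal covariance is divided by the sample variance of $a_k$, which is at least $1-\eta\lambda_k$. Together these changes lower (7) by less than $\eta\lambda_k$, so the contradiction remains.

*Proof of Theorem 1(ii).* Let $H=I-\mathbf 1\mathbf 1^T/K$. For the complete network, the Laplacian penalty is a constant multiple of $\|Hy\|$, whether or not it is normalized. We may therefore take $w_k=1/K$ and $\Phi=K^{-1}\sum_e\phi(x_e)$, where
$$\phi(y)=\tau_1\|y\|_1+\tau_2\|Hy\|,\qquad \tau_1=(4+\epsilon)r\lambda,\qquad \tau_2=(2+\eta-4r)\lambda,$$
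and $\eta=(1-2r)r\epsilon/4$. The second condition in (3) becomes $u_e\in\partial\phi(x_e)$ for all $e$. The assumption on $K$ gives $\tau_2/\sqrt K\le r\epsilon\lambda$.

Work on (E1) and (E3), with $J$ chosen so that $4r\sqrt J>3$. We specify positive fitted correlations on the true edges. By Lemma 2(i), they define a candidate with the true signs and $\xi_{ii}^{(k)}=1$. It remains to verify the subgradient condition for four kinds of pairs.

*Relay edges.* For a relay edge $e$ of subpopulation $k$, set
$$\xi_e^{(k)}=\psi_{n,e}^{(k)}-\tau,\qquad \tau=\tau_1+\tau_2\sqrt{1-1/K}.$$
The set $\partial\phi(x_e)$ consists of the vectors whose $k$th coordinate is $\tau$ and whose other coordinates lie within $\tau_1$ of $-\tau_2/\sqrt{K(K-1)}$. It contains $u_e$, because $|u_e^{(l)}|\le\eta\lambda$ for $l\ne k$ and $(\eta+r\epsilon)\lambda\le\tau_1$.

*Terminal pairs.* We have $\tau\le(2+\eta+r\epsilon)\lambda$. By (E1),
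$$|u_t^{(k)}|\le2r\tau+2\eta\lambda+O(\lambda^2)\le\{4r+2r^2\epsilon+3\eta+o(1)\}\lambda\le\tau_1 .$$
Hence $u_t\in\partial\phi(0)$.

*Shared edges.* For a shared edge $s$, put $z_k=\psi_{n,s}^{(k)}-\tau_1$. By (E1) and the assumption on $b$, $z_k\in(0,1)$. Let $G$ be an antiderivative of $h^{-1}$. The convex function
$$y\mapsto\sum_k\{G(y_k)-z_ky_k\}+\tau_2\|Hy\|$$
is coercive, so it has a minimizer $y$.

Let $y_*=\min_kh(z_k)>0$. If some coordinates of $y$ were below $y_*$, raising them to $y_*$ would strictly decrease the sum. It would not increase $\|Hy\|^2=K^{-1}\sum_{k<l}(y_k-y_l)^2$. So every $y_k$ is positive.

Set $\xi_s^{(k)}=h^{-1}(y_k)$, so that $x_s=y$. Optimality of $y$ says that $u_s-\tau_1\mathbf 1$ is a subgradient of $\tau_2\|H\cdot\|$ at $y$. Therefore $u_s\in\partial\phi(x_s)$.

*All other pairs.* Here the two variables are independent in every subpopulation, and $u_e^{(k)}=\psi_{n,e}^{(k)}$. By (E3) and the choice of $J$, the set $T=\{k:|u_e^{(k)}|>4r\lambda\}$ has fewer than $J$ elements. Let $z$ be $u_e$ soft-thresholded at $4r\lambda$. If $T$ is nonempty, then
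$$(\|z\|+4r\lambda)^2\le\sum_{k\in T}(|z_k|+4r\lambda)^2\le(2+\eta)^2\lambda^2 .$$
So in all cases $\|z\|\le\tau_2$. Moreover,
$$\|u_e-Hz\|_\infty\le4r\lambda+\|z\|/\sqrt K\le\tau_1 .$$
The decomposition $u_e=(u_e-Hz)+Hz$ shows that $u_e\in\partial\phi(0)$.

The candidate satisfies (3) and is therefore the estimator. ∎

*Proof of Theorem 1(iii).* Repeat the construction with the same $\eta$, with $\tau_2=0$ and with $\tau=\tau_1=(2+\eta)\lambda$. Every true edge has fitted correlation $\psi_{n,e}^{(k)}-\tau_1$, which is positive because $\eta<\epsilon$. Terminal residuals are at most $\{4r+3\eta+o(1)\}\lambda\le\tau_1$ in absolute value, because $\eta<1-2r$. All other residuals at non-edges are at most $\tau_1$ in absolute value by (E1) and (E3). ∎

### 7.3 Seminorms, Thresholding and Dendrograms

*Proof of Theorem 2.* By invariance, we may assume that $t=\{1,2\}$ is both the terminal pair of $\mathcal R(1,0)$ and the shared edge of $\mathcal R(0,1)$. Take $\eta=r\epsilon/4$.

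Suppose the estimator selects $\mathcal R(1,0)$ on some data set satisfying (E1) and (E4). Fix $k$, and exchange the labels of $a_k$ and the free variable $v$ from (E4). The only nonzero entries of $x$ that move are the two relay edges of subpopulation $k$. Write $z_l=\xi_{la_k}^{(k)}>0$ for $l=1,2$. Lemma 1(i) gives
$$\sum_{l=1}^2h(z_l)\left(\psi_{n,la_k}^{(k)}-z_l-\psi_{n,lv}^{(k)}\right)\ge0 .$$
So the mean of $z_1$ and $z_2$ with weights $h(z_l)$ is at most $r-(1-2\eta)\lambda_k$. Since $h$ is increasing, this weighted mean is at least $(z_1+z_2)/2\ge\sqrt{z_1z_2}$. Consequently,
$$u_t^{(k)}=\psi_{n,t}^{(k)}-z_1z_2\ge(2r-3\eta-\lambda_k)\lambda_k\quad\text{for all }k .$$

Suppose also that the estimator selects $\mathcal R(0,1)$ on some data set satisfying (E1), with solution $x'$ and residuals $u'$. Then $x'$ is supported on $t$ and is positive there. Also,
$$u_t'^{(k)}<b+\eta\lambda_k\le(2r-7\eta)\lambda_k<u_t^{(k)} .$$
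Applying Lemma 1(ii) to both data sets gives
$$\Phi(x')=\langle u',x'\rangle<\langle u,x'\rangle\le\Phi(x'),$$
a contradiction. So for at least one of the two models, the estimator fails on the whole of the stated event. Both events have probability tending to one, and neither depends on $\Phi$. ∎

*Proof of Theorem 3.* Work on (E1) and (E5) with $\eta=r\epsilon/5$. Constants in this proof depend only on $r$. Let $\Delta^{(k)}=\hat\Theta^{(k)}-\Theta_0^{(k)}$ and $\delta_k=\|\Delta^{(k)}\|_2$. By (2), $\max_k\delta_k\to0$. A Neumann expansion gives, in spectral norm,
$$\Xi^{(k)}=\Psi_0^{(k)}-\Psi_0^{(k)}\Delta^{(k)}\Psi_0^{(k)}+O(\delta_k^2).\tag{8}$$
In particular, $|u_e^{(k)}|\le C(\lambda+\delta_k)$ for every pair $e$.

Fix $k$. By (8), $\sum_{v\ne v_0}(\xi_{v_0v}^{(k)})^2\le C\delta_k^2$. Thus the number of $v\ne v_0$ with $|\xi_{v_0v}^{(k)}|>\eta\lambda$ is at most $Cc_0/(\eta^2\lambda)$. This is $o(\sqrt p)$ because $m\le p$. By (E5), some pair $f$ of free variables has $u_f^{(k)}\ge(1-2\eta)\lambda$.

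Let $e$ be a relay edge of subpopulation $k$. Then $x_e^{(k)}-x_f^{(k)}\ge r/2$, and $|x_e^{(l)}-x_f^{(l)}|\le2\delta_l$ for $l\ne k$. If $c_0$ is small enough, (4) gives
$$u_e^{(k)}\ge u_f^{(k)}-C\sum_l(\lambda+\delta_l)\delta_l\ge u_f^{(k)}-C'(K\lambda^2+c_0\lambda)\ge(1-3\eta)\lambda .$$
Hence $0<\xi_e^{(k)}\le r-(1-4\eta)\lambda$, where positivity follows from (8).

After $a_k$ is removed from $\Theta_0^{(k)}$, the terminals $i,j$ are isolated and have diagonal entries $(1-r^2)^{-1}$. Expanding the inverse in (5) therefore gives
$$\xi_t^{(k)}=\xi_{ia_k}^{(k)}\xi_{a_kj}^{(k)}+(1-r^2)^2x_t^{(k)}+O(\delta_k^2).$$
For the shared edge, (8) and $b\le\lambda$ give
$$\xi_s^{(k)}=b+x_s^{(k)}-h(b)+O(b\delta_k+\delta_k^2)=x_s^{(k)}+O(\lambda^2+\delta_k^2).$$
Decreasing $c_0$ if necessary, we obtain
$$u_t^{(k)}\ge(2r-6\eta)\lambda-|x_t^{(k)}|,\qquad u_s^{(k)}\le(2r-8\eta)\lambda-x_s^{(k)} .$$
If $x_s^{(k)}>|x_t^{(k)}|$ held for all $k$, every term of (4) for the pairs $s,t$ would be negative. This is impossible. ∎

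*Proof of Theorem 4.* Treat the tree variables as one block. Its size and $K$ are fixed, so the proofs of (E1) and (E2) apply with $N=1$ for every fixed $\eta$.

Suppose an estimate selects the model and has entrywise error at most $c_1$. The middle link of subpopulation $k$ belongs to no other subpopulation. The argument for (6) bounds its fitted correlation by $(B-2+2\eta)\lambda$. By Lemma 2(i) and the Lipschitz property of $h^{-1}$, the other $2\ell$ fitted link correlations lie in $(0,r+c_1]$. For the root pair $t=\{v_0',v_0''\}$, it follows that
$$u_t^{(k)}\ge\left\{Br^{2\ell}-\eta-(r+c_1)^{2\ell}(B-2+2\eta)\right\}\lambda .$$
The expression in braces tends to $2r^{2\ell}$ as $c_1,\eta\to0$. Since $K^{-\gamma}=r^{2\ell}$, the shared edge satisfies $u_s^{(k)}<(r^{2\ell}+\eta)\lambda$.

For small enough $c_1$ and $\eta$, we thus have $u_s^{(k)}<u_t^{(k)}$ and $x_s^{(k)}>0=x_t^{(k)}$ for all $k$. This contradicts (4). ∎

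### 7.4 Selection with the Total Sample Size

*Proof of Theorem 5.* Let $\zeta=\max_k\|\Psi_n^{(k)}-\Psi_0^{(k)}\|_\infty$. By Lemma 3(i), $\zeta\le\beta/(16M^2)$ with probability $1-O(1/p)$ if $C_1$ is large.

The matrix $\Theta_0^{(k)}$ is feasible in Step 1, so $\|\tilde\Theta^{(k)}\Psi_n^{(k)}-I\|_\infty\le M\zeta$. Therefore
$$\|\tilde\Theta^{(k)}-\Theta_0^{(k)}\|_\infty=\|(\tilde\Theta^{(k)}\Psi_0^{(k)}-I)\Theta_0^{(k)}\|_\infty\le2M^2\zeta\le\beta/8 .$$
Specific pairs then have estimated range at least $3\beta/4$, and all other pairs have estimated range at most $\beta/2$. On this event, Step 1 finds the specific pairs and their signs exactly. It suffices to analyze Steps 2 and 3 with the true, nonrandom sets $P_k$ and $U$.

A Gaussian sample partial correlation given $q$ variables, computed from $n_k$ observations, has the law of an ordinary sample correlation from $n_k-q$ observations whose population correlation is the partial correlation (Anderson, 2003, Section 4.3). Here $q\le3d$, and $n_k-q-1\ge n_k/2$ if $C_1$ is large.

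By Lemma 3(i), the centered variables $R^{(k)}(j,T)$ are sub-Gaussian with variance proxy $C/n_k$. They are independent across $k$, so $Z(j,T)-\mathbb EZ(j,T)$ has variance proxy $C/n$. There are $O(p^{2d+1})$ statistics. For large $C_2$, all of them are within $\tau_n$ of their means with probability $1-O(1/p)$.

Let $A_i$ be the true set of shared neighbors of $i$, and suppose $T\supseteq A_i$. Then $T\cup P_k$ contains all neighbors of $i$ in subpopulation $k$. Marginalizing to $\{i\}\cup T\cup P_k$ leaves the retained entries of row $i$ of $\Theta_0^{(k)}$ unchanged, and does not increase any diagonal entry.

The partial correlation is therefore zero for $j\in T\setminus A_i$. For $j\in A_i$, it has the true sign and absolute value at least $b/M$ in every subpopulation. By Lemma 3(ii), $\mathbb EZ(j,T)=0$ in the first case. In the second case, $\mathbb EZ(j,T)$ has the true sign and, for large $C_1$,
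$$|\mathbb EZ(j,T)|\ge\frac{2b}{\pi M}>2\tau_n .$$

Hence $A_i$ is admissible. If a set $A$ with $|A|\le d$ omits some $j\in A_i$, then $T=A\cup A_i$ shows that $A$ is not admissible. So $A_i$ is the unique smallest admissible set, and the signs returned in Step 3 are correct. ∎
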